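# Multicommodity Flows on Minor-Closed Classes: Ripple Growth and Integer Solvability for a Fixed Number of Commodities

Claude

*Autonomous unpublished manuscript*

We determine how much a change in one activity can be amplified in an optimal convex-cost multicommodity flow. The number $\kappa\ge2$ of commodities is fixed, and the network ranges over a minor-closed class. Costs and bounds may be placed on each commodity and on the total flow in each arc. The worst-case amplification is either bounded, or between linear and polynomial in the number of arcs, or exponential. Five explicit families of minors (six if $\kappa=2$) decide which case occurs. For $\kappa\ge3$ we also classify the integer problem with binary-encoded data. It is solvable in polynomial time if the class omits a member of each of five explicit families, and its feasibility version is NP-complete otherwise. For $\kappa=2$ the integer classification is partial. Applications to production planning with several suppliers, warehouses, and echelons are given.

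*Keywords:* convex multicommodity flows; ripple theorem; circuit imbalance; graph minors; integer programming; production planning

## 1. Introduction

This paper studies the size of ripples in minimum convex-cost multicommodity flows. When the cost of one activity changes, the optimal levels of the other activities must adjust. With one commodity, the ripple theorem of Granot and Veinott (1985) guarantees that no activity need move more than the one whose cost was changed. The guarantee holds for all convex costs, so a planner can use it without solving the problem. We ask on which networks some form of it survives when several commodities share the arcs.

Consider, for example, a plant that makes three products over $n$ periods, with shared production and storage capacities. Ciurria-Infosino et al. (2015) showed that the ripple theorem holds exactly for this model. Now make the horizon cyclic, or add a second supplier whose total deliveries are limited by contract, or let the stock be divided between two warehouses. Can a one-unit change now force a large revision of the plan? Does the answer depend on the horizon? If the products are indivisible, can an optimal plan still be found efficiently?

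The three variants behave differently. With a cyclic horizon, amplification is bounded independently of $n$. With a second supplier, it can grow linearly but is polynomially bounded, and the integer problem remains tractable. With a second warehouse, it can be exponential, and integer feasibility is NP-complete.

We prove that these are the only three growth regimes on minor-closed classes of networks, and we identify the minors responsible for each (Theorem 1). Each such minor is a simple modification of the production planning network or of a ladder. For three or more commodities, we also determine the boundary between polynomial-time solvability and NP-completeness of the integer problem (Theorem 2). The two boundaries differ, since integer feasibility can be hard on a class whose real ripples are polynomially bounded.

Earlier structural work concerns networks with no amplification. Evans (1978) and Soun and Truemper (1980) reduced certain multicommodity problems to single-commodity ones. Truemper and Soun (1979) characterized unimodular multicommodity networks by forbidden subgraphs. Ciurria-Infosino et al. (2014, 2015) developed the qualitative theory on suspension trees, which are graphs that become trees when one node is deleted. At the other extreme, Itai (1978) showed that two-commodity flow is as hard as linear programming. De Loera and Onn (2006) proved universality on $K_{3,n}$ with an unbounded number of commodities. Our amplification factor is the circuit imbalance measure surveyed by Ekbatani et al. (2022).

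For integer flows, Hemmecke et al. (2009) gave polynomial algorithms for a fixed network, and for transportation problems with fixed numbers of suppliers and commodities. Bodlaender et al. (2023) showed that two-commodity flow with binary capacities is NP-complete at pathwidth 13. Their result needs only shared capacities, whereas our hardness results also use bounds on individual commodities.

Section 2 formulates the problem. Section 3 classifies ripple growth. Section 4 treats integer flows and gives applications, and §5 discusses the results. The proofs are collected in the appendix.

## 2. Minimum Convex-Cost Multicommodity Flows

### 2.1. Formulation

**2.1.1. Variables and Constraints.** Let $G=(V,E)$ be a directed graph with $m$ arcs. Parallel arcs and loops are allowed. There are $\kappa\ge2$ commodities, numbered $1,\dots,\kappa$. Commodity $0$ denotes the negative of their total. Each arc $a$ therefore carries a vector $x_a$ in

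$$\Lambda=\{y\in\mathbb R^{\kappa+1}: y^0+y^1+\dots+y^\kappa=0\}.$$

Let $L(G)$ be the space of *circulations*, that is, maps $x:E\to\Lambda$ that conserve flow at every node. An *activity* is an element of $I=E\times\{0,\dots,\kappa\}$, and $x_i$ is the level of activity $i$.

Nonzero supplies can be removed by subtracting any one flow that meets them. Flows may be negative, so arc directions are immaterial. Graph-theoretic terms refer to the underlying undirected graph.

**2.1.2. Costs.** Each activity has a convex cost $c_i:\mathbb R\to\mathbb R\cup\{+\infty\}$, where infinite values express bounds. The problem is to find $x\in L(G)$ for which $\sum_i c_i(x_i)$ is finite and minimum. The *integer problem* also requires $x$ to be integral.

### 2.2. Reduction of Ripple Bounds to Elementary Vectors

A nonzero vector of $L(G)$ is *elementary* if its support is minimal. Let $R(G)$ be the set of ratios $x_i/x_j$ of nonzero entries of elementary vectors, and let

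$$\rho(G)=\max\{|r|:r\in R(G)\}.$$

A vector *conforms* to $x$ if each of its nonzero entries has the sign of the corresponding entry of $x$. A *Graver element* is a nonzero integer vector of $L(G)$ that is not the sum of two nonzero integer vectors of $L(G)$ conforming to it. Let $\gamma(G)$ be the largest absolute entry of a Graver element. If $L(G)=\{0\}$, put $\rho(G)=\gamma(G)=1$. Call $G$ *unimodular* if $\rho(G)=1$.

The argument of Granot and Veinott (1985) gives these numbers their meaning.

**Proposition 1 (Ripple Bound).** *Let $x$ be optimal, and replace the cost of one activity $j$ by another convex function. If the new problem has an optimal solution, then it has one, $x'$, with*

$$|x'_i-x_i|\le\rho(G)\,|x'_j-x_j|\quad\text{for all } i\in I.$$

*If $L(G)\neq\{0\}$, no smaller constant is valid for all costs. The inequality holds for the integer problem with $\gamma(G)$ in place of $\rho(G)$.*

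## 3. Classification Results: Divisible Commodities

### 3.1. Modified Production Planning Networks

A *minor* of a graph is obtained by deleting arcs and nodes and contracting arcs. Deletion corresponds to shutting an arc down, and contraction to making it free and uncapacitated. A class of graphs is *minor-closed* if it contains all minors of its members.

The *fan* has a hub $z$, period nodes $v_0,\dots,v_n$, *production arcs* $zv_t$, and *inventory arcs* $v_{t-1}v_t$. The *ladder* consists of paths $p_0\cdots p_n$ and $q_0\cdots q_n$ together with the *rungs* $p_tq_t$.

We use three small networks with two terminals. A *digon* is a pair of parallel arcs. A *figure eight* is two digons in series. The *Wheatstone network* is $K_4$ without the arc joining its terminals. Table 1 defines eight families from these pieces.

**Table 1. Families of networks**

| Member | Construction |
|---|---|
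| $A_n$ | Fan with each inventory arc replaced by a digon |
| $B_n$ | Fan with each production arc replaced by a figure eight |
| $A'_n$ | Fan with each inventory arc replaced by a Wheatstone network |
| $B'_n$ | Fan with each production arc replaced by a Wheatstone network |
| $T_n$ | Fan with a new node joined to $z,v_{t-1},v_t$ for each $t$ |
| $X_n$ | Ladder with all diagonals $p_{t-1}q_t$ and $q_{t-1}p_t$ |
| $D_n$ | Fan with a second hub $z'$ joined to every $v_t$, and a *base* arc $zz'$ |
| $V_n$ | Ladder with a *base* arc $p_0p_n$ |

A class *contains a family* if it contains every member. Each member is a minor of the next. A minor-closed class that does not contain a family therefore omits all its sufficiently large members.

The *explosive families* are $A,B,X$ if $\kappa\ge3$, and $A',B',T,X$ if $\kappa=2$.

### 3.2. Growth of Ripples

For a class $\mathcal G$, let $\rho_{\mathcal G}(m)$ and $\gamma_{\mathcal G}(m)$ be the maxima of $\rho$ and $\gamma$ over members with at most $m$ arcs. Constants in asymptotic notation may depend on $\kappa$ and $\mathcal G$.

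**Theorem 1 (Ripple Trichotomy).** *Fix $\kappa\ge2$ and a minor-closed class $\mathcal G$.*

*(i) If $\mathcal G$ contains no explosive family and neither $D$ nor $V$, then $\bigcup_{G\in\mathcal G}R(G)$ is finite. In particular, $\rho_{\mathcal G}$ is bounded.*

*(ii) If $\mathcal G$ contains no explosive family but contains $D$ or $V$, then $\Omega(m)\le\rho_{\mathcal G}(m)\le m^{O(1)}$.*

*(iii) If $\mathcal G$ contains an explosive family, then $\rho_{\mathcal G}(m)=2^{\Theta(m)}$.*

The proof considers a minor-minimal network attaining a given ratio. If that network is large, it contains a long sequence of pieces arranged like the periods of a planning model. Without explosive minors, the network splits into boundedly many parts, each of which becomes unimodular when some of its boundary nodes are identified. This gives the polynomial bound. If $D$ and $V$ are also excluded, any long sequence can be shortened, so the network has bounded size.

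## 4. Classification Results: Indivisible Commodities

### 4.1. Complexity of the Integer Problem

In this section each $c_i$ is finite exactly on a given bounded interval with integer ends. It takes integer values at the integers of that interval and is given by an evaluation oracle. *Polynomial time* means polynomial in $m$ and in the binary lengths of the bounds and the finite cost values. *Integer feasibility* asks whether some integer circulation satisfies the bounds.

Two further families are needed. The *ring* $D^\circ_n$ is obtained from a cycle of $n\ge2$ arcs by making each arc the base of its own copy of $D_n$. The ring $V^\circ_n$ is defined in the same way from $V_n$.

**Theorem 2 (Integer Dichotomy).** *Fix $\kappa\ge2$ and a minor-closed class $\mathcal G$.*

*(i) If $\mathcal G$ contains no explosive family and neither $D^\circ$ nor $V^\circ$, then $\gamma_{\mathcal G}(m)\le m^{O(1)}$, and the integer problem on $\mathcal G$ is solvable in polynomial time.*

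*(ii) Otherwise $\gamma_{\mathcal G}(m)\ge2^{\Omega(\sqrt m)}$. In this case, integer feasibility on $\mathcal G$ is NP-complete if $\kappa\ge3$. It is also NP-complete if $\kappa=2$ and $\mathcal G$ contains $T$, $X$, $D^\circ$, or $V^\circ$.*

### 4.2. Applications to Production Planning

The *basic model* is the fan with a sales arc parallel to each production arc. The number of products is fixed throughout.

**Example 1 (Cyclic Horizons and Direct Transfers).** Add a fixed number $d$ of arcs to the basic model. Deleting the hub leaves cycle rank at most $d$. The graphs having such a node form a minor-closed class, which contains none of our families. Hence amplification is bounded independently of the horizon, and the integer problem is polynomial.

**Example 2 (Several Suppliers).** Give each of a fixed number of suppliers its own hub, with an arc recording its total deliveries. More generally, take all networks that become forests when a fixed number of nodes is deleted. The explosive families and the rings have unboundedly many disjoint cycles, so this class contains none of them. Ripples are therefore polynomially bounded, and the integer problem is polynomial. This extends the transportation result of Hemmecke et al. (2009), in the case of unit volumes, to networks of bounded feedback vertex number. Two suppliers already produce $D$, so no constant ripple bound holds.

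**Example 3 (Two Warehouses).** If each period's stock may be divided between two warehouses, the network contains $A_n$. It has no $K_4$ minor, so it is unimodular for two products (Lemma 1). For three or more products, ripples can be exponential and integer feasibility is NP-complete.

**Example 4 (Two Echelons).** Let stock be held at a plant and at a depot, with shipments between them in each period. The network contains a ladder with a hub joined to one side. Contracting alternate rungs shows that its minors include the family $T$, and hence $A$. Exponential ripples and NP-completeness follow for every $\kappa\ge2$.

## 5. Summary and Discussion of the Results

For a fixed number of commodities, a short list of minors determines whether a minor-closed class admits a constant or a polynomial ripple bound. For three or more commodities, another short list determines the complexity of the integer problem. Table 2 collects the applications. Its entries describe the worst case over all costs and bounds.

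**Table 2. Ripples and complexity in production planning**

| Model | Ripple factor | Integer problem |
|---|---|---|
| Basic model | 1 | Polynomial |
| Fixed number of added arcs | Bounded | Polynomial |
| Fixed number (at least two) of suppliers | Linear to polynomial | Polynomial |
| Two warehouses, $\kappa=2$ | 1 | Polynomial |
| Two warehouses, $\kappa\ge3$ | Exponential | NP-hard |
| Two echelons, $\kappa\ge2$ | Exponential | NP-hard |

Two questions remain open. First, we do not determine the complexity of the integer problem when $\kappa=2$ and the class contains $A'$ or $B'$ but none of $T,X,D^\circ,V^\circ$. Second, our polynomial exponents come from Ramsey arguments and are very large. It would be useful to know the true exponent for a given class.

## Appendix

### A.1. Preliminaries

Every vector in a subspace of $\mathbb R^I$ is a sum of at most $|I|$ elementary vectors conforming to it (Rockafellar 1969). Let $\sigma(G)$ be the largest absolute entry of an elementary vector scaled to have coprime integer entries. Such vectors are Graver elements. Any other Graver element is a conforming combination of at most $|I|$ of them, with coefficients below one. Thus

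$$\rho(G)\le\sigma(G)\le\gamma(G)\le|I|\,\sigma(G).\tag{1}$$

**Proof of Proposition 1.** Let $C$ and $C'$ be the old and new objectives, and let $x''$ minimize $C'$. Decompose $x''-x$ into conforming elementary vectors. Let $u$ be the sum of those with nonzero $j$th entry, and let $v$ be the sum of the others. Convexity and $v_j=0$ give

$$C'(x+u)+C(x+v)\le C'(x'')+C(x).$$

Since $C(x+v)\ge C(x)$, the flow $x'=x+u$ is optimal. Also $|u_i|\le\rho(G)|u_j|$. In the integer case, use Graver elements instead.

For sharpness, take an elementary $g$ with $|g_i/g_j|=\rho(G)$. Force all activities outside its support to zero. Force activity $j$ to equal $0$ before the change and $g_j$ after it. The only feasible flows are then $0$ and $g$, respectively. ∎

An *exchange* is a vector $e_k-e_l\in\Lambda$ with $k\ne l$. A *pattern* is a set $J$ of activities required to vanish, and $L(G,J)$ is the resulting subspace of $L(G)$. If this subspace is a line, its nonzero vectors are elementary.

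A triple $(J,i,j)$ *forces* $r\ne0$ if $x_i=rx_j$ on $L(G,J)$ and $x_j$ is not identically zero there. By decomposition into elementary vectors, $r\in R(G)$ if and only if some triple forces $r$. Deletion is simulated by a pattern, and contraction by leaving an arc unrestricted. Hence

$$R(H)\subseteq R(G)\quad\text{for every minor $H$ of $G$.}$$

We call a graph *2-connected* if it is connected and loopless, has at least two arcs, and has no cut node. Each elementary vector lies in one block, and a loop has only the ratios $\pm1$.

A *two-terminal network* is a graph with two distinct terminals that becomes 2-connected when an arc joining them is added. A *rooted minor* is a minor that preserves the terminals. A two-terminal network is either series–parallel or has the Wheatstone network as a rooted minor (Duffin 1965).

Call a two-terminal network *tree-like* if it is built from single arcs by parallel composition and by series composition with a single arc. The next lemma is known in substance: see Truemper and Soun (1979) and Soun and Truemper (1980) for (a) and (b), and Milchtaich (2006) for (c).

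**Lemma 1.** *(a) Tree-like networks are unimodular. (b) If $\kappa=2$, graphs without a $K_4$ minor are unimodular. (c) A two-terminal network without a rooted figure-eight minor is tree-like.*

*Proof.* (a) Interchanging the parts of a series composition does not change $L$. We may thus assume that deleting one terminal $z$ leaves a tree, and we use the rolodex reduction of Ciurria-Infosino et al. (2014, 2015).

Impose conservation at all nodes but $z$, and impose $\sum_kx_a^k=0$ on the arcs at $z$. These equations define $L$, because $\sum_kx^k$ is then a circulation supported on a tree. With suitable signs, each variable occurs once with coefficient $1$ and once with coefficient $-1$. So $L$ is a single-commodity circulation space.

(b) Use induction on the number of arcs. We may assume the graph is 2-connected. It then has two parallel arcs or a node of degree two (Dirac 1952). Contracting an arc at a node of degree two only removes duplicate coordinates.

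So let $a,b$ be parallel and equally directed, and let $x$ be elementary. Let $W_a$ consist of the vectors of $\Lambda$ supported within the support of $x_a$, and define $W_b$ likewise. Each is $\{0\}$, the line of an exchange, or $\Lambda$. If $W_a\cap W_b\neq\{0\}$, then $x$ is a multiple of an exchange sent around the digon.

Otherwise $W_a\oplus W_b$ is again of one of these three kinds. Merging $a$ and $b$ then turns $x$ into an elementary vector, which by induction can be scaled to have entries $0,\pm1$. Thus $x_a+x_b$ is zero or an exchange. An exchange has coordinates $0,\pm1$ in any basis of two exchanges, so $x_a$ and $x_b$ also have entries $0,\pm1$.

(c) The Wheatstone network contracts to a figure eight, so the network is series–parallel. Every two-terminal network other than a path has a rooted digon minor. Hence one part of each series composition is a path. ∎

### A.2. Constructions

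A *stage* is a network with left terminals $p,q$ and right terminals $p',q'$, of one of four kinds.

- A *production stage* has $p=p'$, $q=q'$, and a two-terminal network between $q$ and $p$.
- An *inventory stage* has $q=q'$ and a two-terminal network between $p$ and $p'$.
- A *$T$-stage* has $q=q'$, an arc $pp'$, and a node joined to $p,p',q$.
- An *$X$-stage* has the four arcs between $\{p,q\}$ and $\{p',q'\}$.

A production or inventory stage is *plain* if its network is a single arc. A *chain* is formed by identifying the right terminals of each stage with the left terminals of the next.

Each of $A,B,A',B',T,X$ consists of chains of plain stages and one *special* stage, which can be read from Table 1. Conversely, any chain of $n$ plain and special stages is a minor of a member of that family with index $O(n)$.

The *state* between two stages is the vector $y$ passed forward through $p$; the vector $-y$ is passed through $q$. A plain production stage can be made to add an arbitrary multiple of a chosen exchange. A plain inventory stage can impose bounds on the state. Write $(a,b)$ for the state $a(e_1-e_0)+b(e_2-e_0)$.

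**Lemma 2.** *(a) For $A$ and $B$ with $\kappa\ge3$, and for $T$ and $X$ with $\kappa\ge2$, each of the four shears*

$$(a,b)\mapsto(a,b\pm2a),\qquad(a,b)\mapsto(a\pm2b,b)$$

*is the input–output relation of a chain of bounded length under some pattern. Integer states are carried by integer flows.*

*(b) For $A'$ and $B'$, the same holds for the map $\lambda(e_1-e_2)\mapsto2\lambda(e_1-e_2)$.*

*Proof.* Begin each chain with a plain inventory stage that restricts the input to the stated form.

(a) Chains can be reversed, and commodities 1 and 2 can be interchanged. It therefore suffices to obtain $(a,b-2a)$, or to obtain $(a,b-a)$ and repeat. For $A$ and $B$ we record $(y^1,y^2,y^3)$, starting at $(a,b,0)$.

*Family $A$.* Add a multiple of $e_3-e_0$. Pass through a digon whose arcs admit the commodities $\{1,3\}$ and $\{0,2\}$, respectively. This forces the state $(a,b,-a)$. Add a multiple of $e_2-e_3$ and require $y^3=0$. The result is $(a,b-a,0)$.

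*Family $B$.* Split the commodities as $\{0,1\},\{2,3\}$ in one digon of the figure eight, and as $\{0,2\},\{1,3\}$ in the other. The figure eight then carries exactly the multiples of $e_0-e_1-e_2+e_3$. Add such a multiple and require $y^1=0$, obtaining $(0,b-a,a)$. Add a multiple of $e_1-e_3$ and require $y^3=0$, obtaining $(a,b-a,0)$.

*Family $T$.* Use only commodities $0,1,2$, and let $w$ be the added node. Exclude commodity 1 from $pp'$ and $qw$, commodity 2 from $pw$, and commodity 0 from $wp'$. Then $pw$ carries $a(e_1-e_0)$ and $wp'$ carries $a(e_1-e_2)$. So $qw$ carries $a(e_0-e_2)$, and the output is $(a,b-a)$.

*Family $X$.* Again use only commodities $0,1,2$. Confine commodity 1 to $pp',qq'$ and commodity 2 to the diagonals. This preserves $y^1$ and negates $y^2$, giving $(a,-b)$. A second stage that preserves $y^1$ and negates $y^0$ gives $(a,b-2a)$.

(b) Let the Wheatstone network have terminals $s,t$ and inner nodes $u,v$. Restrict $su$ and $vt$ to multiples of $e_1-e_2$. Restrict $sv$ and $ut$ to multiples of $e_0-e_2$, and $uv$ to multiples of $e_1-e_0$. Conservation makes the five multipliers equal. The network thus carries exactly the multiples of $e_0+e_1-2e_2$. The commodities may be permuted.

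For $A'$, add a multiple of $e_0-e_2$ and pass through this network, obtaining $\lambda(e_0+e_1-2e_2)$. Then add a multiple of $e_1-e_0$ and require $y^0=0$.

For $B'$, add a multiple of $e_1+e_2-2e_0$ and require $y^2=0$, obtaining $2\lambda(e_1-e_0)$. Then add a multiple of $e_0-e_2$ and require $y^0=0$. ∎

The next construction for $D_n$ is close to the gate gadget of Bodlaender et al. (2023).

**Lemma 3.** *Let $d\ge1$ and $n\ge6d+1$. In each of $D_n$ and $V_n$, the non-base arcs admit a pattern under which the flows between the ends of the base form a line. This line is spanned by an integer flow that uses only commodities $0,1,2$, has an entry $\pm1$, and transmits $d$ units of commodity 2.*

*Proof.* In $D_n$, send $e_0-e_1$ around the cycle $zv_0v_1\cdots v_{2d}z$. Send $e_2-e_0$ along each path $zv_{2t-1}v_{2t}z'$, $1\le t\le d$. Take the zero set of this flow as the pattern. Each used arc carries an exchange. At each of $v_1,\dots,v_{2d}$, three pairwise independent exchanges meet. Conservation therefore determines the whole flow from its value on $zv_0$.

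For $V_n$, by taking a minor we may assume $n=6d+1$. Let $u$ be the vector transmitted by the ladder, and put $\lambda=u^1$. If $p_{t-1}p_t$ carries $y_t$, then $q_{t-1}q_t$ carries $u-y_t$, and inner rung $t$ carries $y_{t+1}-y_t$. Require $y_1=0$.

Restrict six successive rungs, and the arcs following them, as in the table. Vectors are written $(y^0,y^1,y^2)$, starting from $(0,c,-c)$.

| Rung direction | Requirement | Resulting $y$ |
|---|---|---|
| $e_0-e_1$ | $y^1=0$ | $(c,0,-c)$ |
| $e_1-e_2$ | $y^2=0$ | $(c,-c,0)$ |
| $e_2-e_0$ | $y^0=0$ | $(0,-c,c)$ |
| $e_0-e_1$ | $(u-y)^1=0$ | $(-c-\lambda,\lambda,c)$ |
| $e_1-e_2$ | $y^2=0$ | $(-c-\lambda,c+\lambda,0)$ |
| $e_2-e_0$ | $y^0=0$ | $(0,c+\lambda,-c-\lambda)$ |

After $d$ rounds, $y_n=d\lambda(e_1-e_2)$. Finally require $(u-y_n)^2=0$, so that $u^2=-d\lambda$. All flows are now determined by $\lambda$, and $\lambda=-1$ gives the required one. ∎

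### A.3. Strands

For $F\subseteq E$, let $V(F)$ be the set of ends of its arcs, and let $\partial F=V(F)\cap V(E\setminus F)$. We also regard $F$ as a graph. For a node set $Z$, the graph $F/Z$ is obtained by identifying the nodes of $Z$ in $F$.

A graph of *branch-width* at most $w$ has a rooted binary tree whose leaves are its arcs, such that the set $E_u$ of leaves below any tree node $u$ satisfies $|\partial E_u|\le w$. Graphs excluding a fixed planar minor have bounded branch-width (Robertson and Seymour 1986, 1991). Since $A_n$ and $A'_n$ are planar, this applies to every minor-closed class containing no explosive family.

A *strand* of length $n$ consists of a set $Z$ of *hubs*, one or more disjoint paths avoiding $Z$ called *rails*, and disjoint arc sets $S_1,\dots,S_n$ called *cells*. These must satisfy three conditions.

1. Each rail is a concatenation of $n$ nontrivial segments, the $t$th lying in $S_t$. Let $Y_{t-1}$ and $Y_t$ be the sets of first and last nodes of the $t$th segments.
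2. Each cell meets every hub, has no arc joining two hubs, and is connected after the hubs are deleted.
3. For $s<t$, we have $\partial(S_{s+1}\cup\dots\cup S_t)\subseteq Z\cup Y_s\cup Y_t$.

Merging consecutive cells, or discarding cells at either end, leaves a strand. To *skip* a cell is to contract its rail segments and delete its other arcs.

Call $G$ *full* if it is 2-connected and some elementary vector is nonzero on every arc.

Let $\mathcal U$ be a minor-closed class that contains all one-arc graphs and contains a graph whenever it contains all its blocks. Call $F\subseteq E$ *$\mathcal U$-simple* if $F/Z\in\mathcal U$ for some $Z\subseteq\partial F$. Subsets of $\mathcal U$-simple sets are $\mathcal U$-simple.

The next proof uses two standard techniques: packing versus covering on a decomposition tree (Robertson and Seymour 1986), and homogeneous linked separations (as in Oporowski et al. 1993).

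**Lemma 4.** *For all $w$ and $n$ there is $M$ such that every full graph $G$ of branch-width at most $w$ has the following properties.*

*(a) Either $|E|\le M$, or $G$ has a strand of length $n$.*

*(b) Either $E$ has a partition into at most $M$ $\mathcal U$-simple sets, each with at most $2w$ boundary nodes, or $G$ has a strand of length $n$ with $S_t/Z\notin\mathcal U$ for all $t$.*

*Proof.* In (a), call a set *good* if it has at most one arc. In (b), call it good if it is $\mathcal U$-simple. Other sets are *bad*. Supersets of bad sets are bad.

*Step 1: a partition or a nested sequence.* Put $h(u)=0$ if $E_u$ is good. Otherwise, let $h(u)$ be the greatest length $N$ of a sequence

$$\emptyset=E_0\subset E_1\subset\dots\subset E_N=E_u$$

in which $E_1,\dots,E_N$ are sets of the decomposition tree and all successive differences are bad. The function $h$ does not increase down the tree.

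We claim that $E_u$ splits into at most $2^{h(u)+1}-1$ good sets, each a set of the tree or a difference of two such sets. This is clear if $h(u)=0$. Otherwise, choose a lowest node $v$ at or below $u$ with $h(v)=h(u)$. Then $E_u\setminus E_v$ is good. Also $v$ is not a leaf, and its children have smaller $h$. The claim follows by induction.

So either the first alternative holds, or we have a nested sequence with bad differences that is as long as we wish. We repeatedly pass to long subsequences and renumber.

*Step 2: disjoint paths.* By Ramsey's theorem, we may assume that

$$\min\{|\partial F|:E_s\subseteq F\subseteq E_t\}$$

has the same value $k\le w$ for all $s<t$. Choose $F_t$ between $E_{2t}$ and $E_{2t+1}$ with $|\partial F_t|=k$. Write the new sequence as $F_0\subset\dots\subset F_N$. Its differences are bad.

Suppose a node set $Q$ separates $V(F_0)$ from $V(E\setminus F_N)$. Add to $F_0$ all arcs meeting components of $G-Q$ that meet $V(F_0)$. The resulting set lies between $F_0$ and $F_N$, and its boundary is contained in $Q$. Thus $|Q|\ge k$.

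By Menger's theorem, there are $k$ disjoint paths from $V(F_0)$ to $V(E\setminus F_N)$. Each meets every $\partial F_t$, and so meets it exactly once. Its segment between $\partial F_s$ and $\partial F_t$ lies in $F_t\setminus F_s$.

*Step 3: homogeneity.* Color each pair $s<t$ by the following data:

- which paths meet $\partial F_s$ and $\partial F_t$ in the same node;
- how the segments of the other paths are partitioned by the components of $F_t\setminus F_s$ after those nodes are deleted;
- which deleted nodes are adjacent in $F_t\setminus F_s$ to the component of each class.

The number of colors is bounded in terms of $w$, so we may assume that all pairs have the same color. Let $Z^*$ be the set of nodes common to all $\partial F_t$, and put $K_t=F_t\setminus F_{t-1}$. A component of $K_t-Z^*$ containing no segment has no node of $\partial K_t$. It is therefore a component of $G-Z^*$.

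*Step 4: use of fullness.* Partition $E$ into pieces. A piece is either an arc with both ends in $Z^*$, or the set of arcs meeting one component of $G-Z^*$. Let $x$ be elementary and nonzero on every arc. Its restriction to a piece is conserved outside $Z^*$, and its net outflows form a vector in $\Lambda^{Z^*}$.

With more than $\kappa w+1$ pieces, these vectors would satisfy two independent linear relations. That would give two independent circulations within the support of $x$, which is impossible. We may therefore pass to a long interval of indices on which no $K_t$ contains a whole piece.

Each $K_t$ is now the union of one cell per class of paths, namely the arcs of $K_t$ meeting the component of that class. There is at least one class, since $K_t\ne\emptyset$. Every node of $\partial K_t$ outside $Z^*$ is an end of a segment in $K_t$. Hence cells of different classes share only nodes of $Z^*$, and the cells of each class form a strand. This proves (a).

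For (b), note that $Z^*\cap V(K_t)\subseteq\partial K_t$. Since $K_t$ is bad, $K_t/Z^*\notin\mathcal U$. Its cells share at most the identified node, so one of them is not in $\mathcal U$ after the identification. There are at most $w$ strands, so some strand has $n$ such cells. Merge its other cells into these. ∎

Call a strand *idle* if it has one rail and no hub. Call it *narrow* if it has one rail and at least one hub, or two rails and no hub. All other strands are *wide*.

After the hubs are identified, the *lines* of a strand are its rails and its hub node, if any. A narrow strand has two lines. The *closure* of one of its cells $S$ is $S/Z$ together with two *end arcs*, one joining the left ends of the lines and one joining their right ends.

**Lemma 5.** *For every $n$ there is $n'$ with the following property. Suppose a 2-connected graph has a strand of length $n'$ that is wide, or is narrow with no cell having a unimodular closure. Then the graph has the $n$th member of an explosive family as a minor.*

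*Proof.* Delete all arcs outside the strand. If there are hubs, contract the first cell and delete the second. This identifies the hubs in the remaining cells. A *link* in a cell is a path joining two lines with no inner node on any line.

*Wide strands.* In each cell the links connect all the rails, and the hub, if present, is linked to a rail. So some rail $P$ is linked to another rail $Q$ and to a third line. Keep many cells with the same three lines and skip the rest. Contract the third line to a node.

Use successive cells to supply a $P$–$Q$ arc, an arc from $P$ to that node, and one arc on each of $P$ and $Q$. Repeating this gives a long ladder with a hub joined to one side. Contracting alternate rungs and deleting unneeded arcs gives $A'_n$, which has $A_n$ as a minor.

*Narrow strands.* Let $H$ be the closure of a cell. Let $C$ be the cycle formed by its lines and end arcs. The graph $H$ is 2-connected. Indeed, deleting the hub leaves it connected by condition 2. After any other node is deleted, a component missing $C$ would make that node a cut node of the original graph.

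A *bridge* of $C$ is either an arc outside $C$ with both ends on $C$, or a component of $H-V(C)$ with its attaching arcs. Each bridge has at least two attachments. One with exactly two is a two-terminal network. Two such bridges *cross* if their four attachments are distinct and alternate on $C$.

We show that the cell has a special stage of an explosive family as a minor, with the ends of its lines as terminals. Unneeded parts of the lines are contracted throughout.

Suppose first that $\kappa\ge3$. A bridge with two attachments on one line yields a digon inventory stage. If there is none, every bridge has exactly one attachment on each line. Two crossing bridges then yield an $X$-stage. A bridge with a rooted figure eight yields the special stage of $B$.

In the remaining case, the bridges are tree-like by Lemma 1(c), and they can be ordered from left to right. Starting from the right end arc, we build $H$ by adding line arcs in series and adding bridges, and finally the left end arc, in parallel. Thus $H$ is tree-like and hence unimodular, a contradiction.

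Now suppose that $\kappa=2$. There are three cases.

- *Some bridge has at least three attachments.* Contract its interior and keep three attachments. If they lie on one line, we obtain a Wheatstone inventory stage. Otherwise we obtain a $T$-stage.
- *Some bridge with two attachments has a rooted Wheatstone minor.* We obtain a Wheatstone inventory stage if the attachments lie on one line, and a Wheatstone production stage if they do not.
- *Two bridges cross.* Reduce each to an arc. Their four attachments divide between the lines as $4+0$, $3+1$, or $2+2$. These divisions give a Wheatstone inventory stage, a $T$-stage, and an $X$-stage, respectively.

If none of these occurs, $H$ arises from a cycle with noncrossing chords by replacing the chords with series–parallel networks. It then has no $K_4$ minor and is unimodular, a contradiction.

Finally, every cell can supply a plain production stage, or a plain inventory stage on any of its rails. Among every third cell, many supply the same special stage with the same roles for the two lines. Use cells between them for the plain stages, and skip the others. This gives the $n$th member of that family. ∎

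For $|r|\ne1$, call $G$ *$r$-critical* if $r\in R(G)$ and no proper minor has this property. Such a graph is full.

**Lemma 6.** *There is $\ell$, depending only on $\kappa$, with the following property. Let $G$ be $r$-critical, and let $(J,i,j)$ force $r$. Then no strand of length at least $\ell$ that avoids the arcs of $i$ and $j$ is of either of these types:*

*(a) an idle strand;*

*(b) a narrow strand such that the union of its cells has a unimodular closure, and which has either exactly one hub, or two rails and no path outside the strand from its left ends to its right ends.*

*Proof.* Consider flows on $S_1\cup\dots\cup S_t$ that respect $J$ and are conserved outside $Z\cup Y_0\cup Y_t$.

In case (a), let $W_t\subseteq\Lambda$ be the space of vectors that these flows transmit. The spaces $W_t$ decrease, so two of the first $\kappa+2$ coincide.

In case (b), let $W_t\subseteq\Lambda^2$ be the space of pairs of end-arc flows in circulations of the closure of $S_1\cup\dots\cup S_t$ that respect $J$. This closure is a minor of a unimodular graph. So $W_t$ is spanned by vectors with entries $0,\pm1$. The number of such spaces is bounded in terms of $\kappa$, and again two coincide if $\ell$ is large.

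In case (b), $W_t$ describes the whole interaction between the first $t$ cells and the rest of $G$. With one hub, this holds because the net outflows at the three terminals sum to zero. With two rails, consider the nodes reachable from $Y_0$ by arcs outside the strand. They include no other node of the strand. Summing conservation over them shows that the two net flows from $Y_0$ into $S_1$ are opposite. The two net flows at $Y_t$ are then opposite as well. This remains true after cells are skipped.

In either case, take $s<t$ with $W_s=W_t$, and skip cells $s+1,\dots,t$. The possible flows outside the first $t$ cells are unchanged. Thus $r$ is forced in a proper minor, a contradiction. ∎

**Lemma 7.** *For every $n$ there is $N$ such that every two-terminal network with a $D_N$ or $V_N$ minor has $D_n$ or $V_n$ as a rooted minor, with the ends of the base as terminals.*

*Proof.* Let $K$ be a minimal subgraph having the given minor. By 2-connectivity, there are disjoint paths from the terminals to $K$. Contract them, so that the terminals become distinct nodes $s,t$ of $K$.

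*The minor is $V_N$.* Its maximum degree is three, so $K$ is a subdivision of it. For large $N$, there are inner rungs $a$ and $b=a+n+2$ such that the part $K'$ of the ladder from rung $a$ to rung $b$ avoids $s$ and $t$. Contract these two rungs to nodes $\alpha$ and $\beta$.

The arcs outside $K'$ form a two-terminal network between $\alpha$ and $\beta$, consisting of a ladder, a path, and a ladder in series. This network contains disjoint paths from $\{s,t\}$ to $\{\alpha,\beta\}$. Being connected, it also contains a path joining those two paths. Contract the first two paths and reduce the third to an arc. This arc is the base of a rooted $V_n$ whose ladder comes from $K'$.

*The minor is $D_N$.* Here $K$ consists of a tree for each node of $D_N$ and an arc for each of its arcs. Contract the trees. If $s$ and $t$ lie in the same tree, leave one arc between them uncontracted. We obtain $D_N$, possibly with one node split into $s$ and $t$. By minimality, each half of a split node keeps at least one arc of $D_N$.

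If no node is split, contract at most two production arcs so that the terminals become the two hubs. If a period node is split, first move the terminals by contraction to two distinct neighbors of that node, and then do the same. If a hub is split, one half keeps at least half of its production arcs. Contract the other half into the other hub, directly or through one period node.

In each case, at most three period nodes are lost, and at least $N/2-3$ of the remaining ones are joined to both terminals. For large $N$, one of the at most four remaining inventory paths contains $n+2$ of these nodes. They supply $D_n$, one of them being used for the base. ∎

**Lemma 8.** *Fix $M$, $w$, and a finite set $R_0$ of rationals. Suppose that $E$ is partitioned into at most $M$ sets $F_h$ with $|\partial F_h|\le2w$, and that $R(F_h/Z_h)\subseteq R_0$ for some $Z_h\subseteq\partial F_h$. Then $\sigma(G)\le m^{O(1)}$.*

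*Proof.* Let $L_0\subseteq\mathbb R^I$ be the circulation space of the disjoint union of the graphs $F_h/Z_h$. Let $L_1$ be the space of maps $E\to\Lambda$ conserved at all nodes outside $\bigcup_h\partial F_h$. Each of $L_0$ and $L(G)$ is cut out of $L_1$ by at most $c=2wM(\kappa+1)$ conservation equations.

The space $L_1$ is spanned by exchanges sent around cycles or along paths between boundary nodes. Hence

$$L_1=L_0\oplus\operatorname{span}(\pi^1,\dots,\pi^d),\qquad d\le c,$$

where the $\pi^l$ have entries $0,\pm1$.

Let $x$ be elementary in $L(G)$, with zero set $J$. Choose $I_0\subseteq I$ such that the restriction $L_0\to\mathbb R^{I_0}$ is bijective and, subject to this, $|I_0\cap J|$ is largest. For $b\in I_0$, let $u^b\in L_0$ restrict to the $b$th unit vector. Each $u^b$ is elementary, so its nonzero entries lie in $R_0$. If $b\notin J$, then $u^b$ vanishes on $J$. Otherwise, exchanging $b$ for an index of $J$ would increase $|I_0\cap J|$.

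Replace $\pi^l$ by $\pi^l-\sum_b\pi^l_bu^b$. The new vectors vanish on $I_0$ and have entries of size $O(m)$. They and the $u^b$ become integral when multiplied by a common denominator of $R_0$.

The vectors of $L(G,J)$ now correspond bijectively to the expressions

$$\sum_{b\in I_0\setminus J}\xi_bu^b+\sum_l\eta_l\pi^l$$

that satisfy two sets of equations. The first says that $\sum_l\eta_l\pi^l$ vanishes on $J$, and has rank at most $c$. The second consists of at most $c$ conservation equations. After scaling, all coefficients are integers of size $O(m^2)$.

The solution space is a line and the rank is at most $2c$, so there are at most $2c+1$ unknowns. Cramer's rule gives a nonzero integer solution with entries of size $O(m^{4c})$. Thus some nonzero multiple of $x$ is integral with entries of size $O(m^{4c+1})$. ∎

### A.4. Proofs of the Theorems

**Proof of Theorem 1.** *Part (iii).* Start a chain with a production stage restricted to one exchange. Follow it with $n$ doublings from Lemma 2(b), or with $n$ alternating shears $(a,b+2a)$ and $(a+2b,b)$ from Lemma 2(a). End with an unrestricted production stage. This chain has $O(n)$ arcs and forces a ratio of at least $2^n$.

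For the upper bound, the defining matrix of $L(G)$ has at most three nonzero entries per column, all $\pm1$. Cramer's rule and Hadamard's inequality give $\rho(G)\le3^{|I|/2}$.

For the other two parts, choose $n$ so that $\mathcal G$ omits the $n$th member of each family that it does not contain. Let $w$ bound its branch-width. Given $r\in R(G)$ with $G\in\mathcal G$ and $|r|\ne1$, pass to an $r$-critical minor $G'$, and let $(J,i,j)$ force $r$ there. Any sufficiently long strand of $G'$ contains a long substrand avoiding the arcs of $i$ and $j$.

*Part (ii).* Lemma 3, with the base unrestricted, gives the linear lower bound.

For the upper bound, apply Lemma 4(b) to $G'$, with $\mathcal U$ the class of unimodular graphs. Suppose there is a long strand with all $S_t/Z\notin\mathcal U$. By Lemma 6, it is not idle. If it is narrow, none of its cells has a unimodular closure. Lemma 5 then gives an excluded minor, whether the strand is narrow or wide. So the partition alternative holds, and Lemma 8 gives $|r|\le\sigma(G')\le m^{O(1)}$.

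*Part (i).* We show that $G'$ has boundedly many arcs. Otherwise, Lemma 4(a) gives a very long strand avoiding the arcs of $i$ and $j$. By Lemmas 5 and 6, it is narrow. Divide it into $n'$ long groups of consecutive cells. By Lemma 5, the union of some group has a unimodular closure. Regard this group as a strand.

Suppose it has at least two hubs. In alternate cells, contract $S_t-Z$ to a node, and reduce each intervening cell to a rail arc. This yields $D_n$, with one extra period supplying the base.

Suppose instead that it has two rails, and a path outside it joins a left end to a right end. The cells supply a long ladder, and the path supplies a base, extended across an end rung if necessary. This yields $V_n$.

Both minors are excluded, and the remaining possibilities contradict Lemma 6(b). Hence every ratio other than $\pm1$ occurs in one of finitely many graphs. ∎

**Proof of Theorem 2.** *Part (i): the bound on $\gamma$.* Choose $n$ so that $\mathcal G$ omits $D_n^\circ$, $V_n^\circ$, and the $n$th member of each explosive family. Choose $N\ge n$ large enough for Lemma 7. Also take $N$ so large that $D_N$, $V_N$, and the $N$th members of the explosive families are not unimodular.

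Let $\mathcal U$ be the class of graphs having none of these graphs of index $N$ as a minor. They are all 2-connected, so Lemma 4 applies to $\mathcal U$. The class $\mathcal U$ contains every unimodular graph. By Theorem 1(i), its ratios form a finite set.

By (1), it suffices to bound $\sigma$. Restricting to the arcs used by an elementary vector, we may assume that $G\in\mathcal G$ is full. Apply Lemma 4(b). The partition alternative gives the bound by Lemma 8.

Suppose instead that there is a long strand with all $S_t/Z\notin\mathcal U$. By Lemma 5, it must be idle. Each cell is then a two-terminal network and a subgraph of $G$. It has no $N$th member of an explosive family as a minor, so it has a $D_N$ or $V_N$ minor. By Lemma 7, it has a rooted $D_n$ or $V_n$ minor.

Since $G$ is 2-connected, a path outside the strand joins its two ends. Contract that path, keep $n$ cells of the same kind, and skip the others. This produces $D_n^\circ$ or $V_n^\circ$, a contradiction.

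*Part (i): the algorithm.* We use Graver augmentation with step lengths that are powers of two (Hemmecke et al. 2011, Eisenbrand et al. 2019). Let $\Gamma=m^{O(1)}$ bound $\gamma(G)$. Compute a branch decomposition of constant width $w$ (Bodlaender and Thilikos 1997).

Given a feasible $x$ and a step length $\lambda$, we can minimize the cost of $x+\lambda g$ over integer $g\in L(G)$ with $\|g\|_\infty\le\Gamma$ by dynamic programming. A state at tree node $u$ records the net outflows of $g$ into $E_u$ at the nodes of $\partial E_u$. There are at most $(2m\Gamma+1)^{\kappa w}$ such states. Try all powers of two up to the largest range of a variable, and take the best step.

Let $x^*$ be optimal. The vector $x^*-x$ is a nonnegative integer combination of at most $2|I|$ Graver elements conforming to it (Cook et al. 1986). By separable convexity, the improvements obtained from the terms separately sum to at least the optimality gap. Some term therefore closes a fraction $1/(2|I|)$ of the gap. Rounding its multiplier down to a power of two keeps at least half of that improvement.

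Each iteration thus multiplies the integer gap by at most $1-1/(4|I|)$, so polynomially many iterations suffice. To find an initial feasible flow, apply the same method from $x=0$ to the total violation of the bounds, which is separable and convex. The violation never increases, so the iterates stay in a range of polynomial binary length.

*Part (ii): the bound on $\gamma$.* For an explosive family, use (1) and Theorem 1(iii).

In a ring of index $n$, put $k=\lfloor(n-1)/6\rfloor$. For $d=1,\dots,k$, give copy $d$ the pattern of Lemma 3, and restrict its base to multiples of $e_1-e_0$. Reduce the other copies to their bases, restricted to multiples of $e_2-e_0$.

All copies transmit the same vector $a(e_2-e_0)$, and $a$ determines the circulation. The circulations therefore form a line. Copy $d$ has an entry $\pm a/d$, so integrality requires $\operatorname{lcm}(1,\dots,k)=2^{\Omega(n)}$ to divide $a$. The ring has $O(n^2)$ arcs, and the bound follows.

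*Part (ii): hardness.* Membership in NP is clear. We reduce from simultaneous incongruences (Stockmeyer and Meyer 1973): given pairs $(r_h,d_h)$, is there an integer $a$ with $a\not\equiv r_h\pmod{d_h}$ for all $h$?

This problem is NP-hard even with unary moduli. To encode 3-SAT, assign the first primes to the variables, and forbid all residues but 0 and 1 modulo each prime. For each clause, forbid its falsifying residue modulo the product of its primes. We may also assume that all moduli are even, by replacing $(r,d)$ with $(r,2d)$ and $(r+d,2d)$.

Suppose $\mathcal G$ contains a family covered by Lemma 2(a). Begin a chain with a production stage that creates an arbitrary state $(a,0)$. For each pair $(r,d)$, append these steps:

1. Add an arbitrary multiple of $e_2-e_0$, giving $(a,b)$.
2. Apply $d/2$ shears, giving $(a-db,b)$.
3. Require $r+1\le y^1\le r+d-1$.
4. Undo the shears, add a multiple of $e_2-e_0$, and require $y^2=0$.

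End with an unrestricted production stage. The chain belongs to $\mathcal G$ and has polynomial size. It has a feasible integer circulation exactly when the incongruences have a solution.

Suppose instead that $\mathcal G$ contains a ring family. Use one copy for each pair $(r,d)$, with the pattern of Lemma 3, and reduce unused copies to their bases. Require the base of the copy for $(r,d)$ to carry between $r+1$ and $r+d-1$ units of commodity 2. Leave commodities 0 and 1 unrestricted on all bases.

Every copy transmits the same amount $a$ of commodity 2. The copy for $(r,d)$ can do so integrally exactly when $a\not\equiv r\pmod d$. The bases can cancel whatever is transmitted of commodity 1, so there is no further restriction.

In both reductions, a solution $a$ may be chosen between zero and the product of the moduli. Unrestricted activities can therefore be given finite bounds of polynomial binary length. These cases cover every class for which the theorem asserts hardness. ∎
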